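# EBERLEIN–ŠMULIAN THEOREMS AND MINIMAL COUNTEREXAMPLES FOR THE BICONJUGATE OF A SUPREMUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a family of proper convex lower semicontinuous functions with a proper supremum. We ask which subfamilies must be inspected in order to know that, on the strong bidual, the biconjugate of the supremum is the supremum of the biconjugates. On a Fréchet space the countable subfamilies suffice, without any regularity condition. The same holds for the closedness-type condition of Boţ and Grad. On a Banach space, under an interiority-type condition, it suffices that every infinite subfamily has an infinite subfamily satisfying the formula. Among tests closed under passing to subfamilies, both are optimal in every nonreflexive Banach space. In such a space the minimal counterexamples to the formula have exactly the cardinalities $2,3,\dots,\aleph_0$. Minimal counterexamples of every infinite cardinality exist in suitable incomplete or nonmetrizable spaces, and for suitable weaker topologies on the dual. We also describe the collections of failing subfamilies that can occur on Banach spaces with Corson's property (C).

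*Mathematics Subject Classification:* 46N10, 49N15, 46A50, 46B10.
*Key words and phrases:* Biconjugate functions, Regularity conditions, Pointwise supremum, Weak compactness.

## 1. Introduction

On a nonreflexive space, the biconjugate of a supremum of convex functions can be strictly larger than the supremum of their biconjugates. This can happen for two functions whose domains only touch. It can also happen for a bounded sequence of linear functionals, although every finite part of such a sequence behaves well. One might expect further obstructions with each larger cardinality of the index set. This paper determines when such obstructions exist.

The maximum of two functions was treated under interiority-type conditions in [8, 3, 18]. Boţ and Grad [2, Section 4] considered an arbitrary index set $T$, a locally convex space and a range of topologies on its dual. For a nonempty $S\subseteq T$, consider their formula and their regularity condition,

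$$(F_S)\qquad \Big(\sup_{t\in S}f_t\Big)^{**}=\sup_{t\in S}f_t^{**},$$

$$(RC_S)\qquad \operatorname{co}\Big(\bigcup_{t\in S}\operatorname{epi}(f_t^*)\Big)\text{ is }w^*\text{-closed}.$$

They proved that $(RC_T)$ implies $(F_T)$ [2, Theorem 4.2], and observed that their interiority approach stops at countable index sets [2, Remark 4.1]. More recently, Correa, Hantoute and López characterized the corresponding formula for a sum through subdifferential calculus [4] and studied biconjugate relaxations of infinite convex programs under Slater-type conditions [5]. To the best of our knowledge, the relation between $(F_T)$ and the formulae for the subfamilies has not been determined.

We show first that on a Fréchet space every failure of $(F_T)$ or of $(RC_T)$ already occurs for a countable subfamily. For separable spaces this follows from the Lindelöf property, but that argument is unavailable in spaces such as $\ell_\infty$. On a Banach space, under an interiority-type condition that makes sense for every $T$, we reduce the test further to subsequences. For linear functions this gives back the theorems of Eberlein and Krein.

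The last section shows that these reductions cannot be improved. Its main example, available in every nonreflexive Banach space, is a sequence of functions which violates the formula although all its proper subfamilies satisfy it. We then describe the possible collections of failing subfamilies in two settings, and show that the hypotheses on the space and on the topology cannot be dropped.

All spaces are real, separated and locally convex. Unless stated otherwise, $X^*$ carries the strong topology and $X^{**}\supseteq X$ is its dual. The *conjugate* of $f:X\to\overline{\mathbb R}$ is $f^*(x^*)=\sup_{x}\{\langle x^*,x\rangle-f(x)\}$, and its *biconjugate* is $f^{**}(z)=\sup_{x^*}\{\langle z,x^*\rangle-f^*(x^*)\}$ for $z\in X^{**}$. If $X^*$ carries instead the topology $\tau_{\mathcal M}$ of uniform convergence on a family $\mathcal M$ of bounded sets covering $X$, the biconjugate is the restriction of $f^{**}$ to the corresponding dual.

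For $C\subseteq X$, let $\delta_C$ be its *indicator function*, $\sigma_C$ its *support function* and $\widetilde C$ its weak\* closure in $X^{**}$. If $B$ is bounded, then $\widetilde B$ is weak\* compact. Every point of $X^{**}$ lies in such a set, with $B$ convex. Cluster points of sequences are always weak\* cluster points in the bidual.

A *family* $(f_t)_{t\in T}$ always consists of proper convex lower semicontinuous functions whose supremum is proper. We write $f_S=\sup_{t\in S}f_t$. A family is a *minimal counterexample* if $(F_T)$ fails and $(F_S)$ holds for every nonempty $S\subsetneq T$.

Finite sets count as countable. A collection of nonempty countable subsets of $T$ is *cofinal* if every countable subset of $T$ lies in one of its members. It is *rich* (cf. [1]) if it is also closed under unions of increasing sequences. Two rich collections have a common member, namely the union of an increasing sequence chosen alternately from each.

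**Lemma 1.1.** (cf. [2, Lemma 1.3]). *If $f$ is proper, convex and lower semicontinuous, then $\operatorname{epi}(f^{**})=\widetilde{\operatorname{epi}(f)}$. In particular, for $r\in\mathbb R$ and $L=\{x:f(x)\le r\}$,*
$$f^{**}(z)<r\ \Longrightarrow\ z\in\widetilde L\ \Longrightarrow\ f^{**}(z)\le r.$$

*Proof.* Extend $f$ by $+\infty$ to $X^{**}$. The extension has a weak\* continuous affine minorant and its conjugate is $f^*$. Apply the Fenchel–Moreau theorem to the pair $(X^{**},X^*)$. ■

For closed convex sets $C_t$, $t\in T$, with a common point, put $C_S=\bigcap_{t\in S}C_t$ and consider

$$(I_S)\qquad \widetilde{C_S}=\bigcap_{t\in S}\widetilde{C_t}.$$

By Lemma 1.1, $(F_S)$ is $(I_S)$ for the epigraphs, and $(I_S)$ is $(F_S)$ for the indicator functions.

**Lemma 1.2.** *If $A,B\subseteq X$ are convex and $\widetilde A\cap\widetilde B\ne\emptyset$, then $0\in\operatorname{cl}(A-B)$.*

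*Proof.* Otherwise some $x^*\in X^*$ strongly separates $A$ and $B$, hence also $\widetilde A$ and $\widetilde B$. ■

**Lemma 1.3.** *Let $X$ be metrizable, let $S$ be countable and suppose that $(I_S)$ fails. Then there are a bounded sequence $(u_m)$ and an $x^*\in X^*$ such that*

(a) $\inf_m\langle x^*,u_m\rangle>\sigma_{C_S}(x^*)$;

(b) *for each $t\in S$ there are $c_m\in C_t$ with $u_m-c_m\to0$.*

*Every cluster point of $(u_m)$ belongs to $\bigcap_{t\in S}\widetilde{C_t}$ and not to $\widetilde{C_S}$.*

*Proof.* Take $z\in\bigcap_{t\in S}\widetilde{C_t}$ outside $\widetilde{C_S}$. Choose $x^*$ and $\gamma$ with $\sigma_{C_S}(x^*)<\gamma<\langle z,x^*\rangle$, and a bounded convex $B$ with $z\in\widetilde B$. Intersecting $B$ with a half-space, we may assume $x^*>\gamma$ on $B$.

Let the nonempty finite sets $E_m$ increase to $S$, and let $(V_m)$ be a decreasing base of neighborhoods of $0$. Apply Lemma 1.2 in $X^{E_m}$ to the diagonal copy of $B$ and to $\prod_{t\in E_m}C_t$. It gives a point $u_m\in B\cap\bigcap_{t\in E_m}(C_t+V_m)$. This proves (a) and (b), which imply the last assertion. ■

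**Lemma 1.4.** (Pták [16]). *Let $\mathcal F$ be a collection of finite subsets of $\mathbb N$ and let $c>0$. Suppose that for every finitely supported probability $\lambda$ on $\mathbb N$ some $F\in\mathcal F$ satisfies $\lambda(F)\ge c$. Then there are $m_1<m_2<\cdots$ such that each set $\{m_1,\dots,m_n\}$ lies in a member of $\mathcal F$.*

## 2. Reduction to Countable Subfamilies

In this section $X$ is a Fréchet space. We prove a statement on sets and then particularize it to epigraphs. The alternating choice of points and indices comes from Eberlein's argument [7]. Successive approximation is used in a related way in Pol's work on property (C) [14].

### 2.1. Intersections of closed convex sets

Fix a countable base $\mathcal U$ of open absolutely convex neighborhoods of $0$, closed under multiplication by positive rationals. Fix also an open half-space $P=\{x:\langle x^*,x\rangle>\gamma\}$, and put $P_j=\{x:\langle x^*,x\rangle>\gamma+1/j\}$ for $j\in\mathbb N$.

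For a countable $\mathbb Q$-linear subspace $D\subseteq X$, let $\mathcal W(D)$ consist of the finite intersections of the sets $P_j$ and $y+U$, where $y\in D$ and $U\in\mathcal U$. This is a countable collection of open convex sets. It contains a neighborhood base at every point of $\operatorname{cl}(D)$.

**Lemma 2.1.** *Let $A\subseteq X$ be closed and convex. Assume that, whenever $W_1\supseteq W_2\supseteq\cdots$ are members of $\mathcal W(D)$ meeting $A$, there are $x_k\in D\cap W_k$ such that all cluster points of $(x_k)$ lie in $\widetilde A$. If $A$ meets $P$, then $A\cap\operatorname{cl}(D)$ meets $P$.*

*Proof.* We claim that if $W\in\mathcal W(D)$ meets $A$ and $V\in\mathcal U$, then some $y\in D\cap W$ satisfies $(y+V)\cap A\ne\emptyset$.

Take $a\in A\cap W$, enumerate $\mathcal U$ as $(U_i)$, and choose positive integers $m_i$ with $a\in m_iU_i$. Apply the hypothesis to
$$W_k=W\cap m_1U_1\cap\dots\cap m_kU_k.$$
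The resulting sequence $(x_k)$ is bounded, so it has a cluster point, which lies in $\widetilde A$. By Lemma 1.2, $\operatorname{co}\{x_k:k\in\mathbb N\}$ meets the open set $A+V$. Hence a convex combination with rational coefficients lies in $A+V$. It belongs to $D\cap W$, which proves the claim.

Choose $j$ such that $A$ meets $P_j$. Take a neighborhood base $(V_n)$ from $\mathcal U$ with $V_{n+1}+V_{n+1}\subseteq V_n$ and $|x^*|\le1/(3j)$ on $V_1$. Repeated use of the claim gives
$$y_1\in D\cap P_j,\qquad y_{n+1}\in D\cap(y_n+V_n),\qquad (y_n+V_n)\cap A\ne\emptyset.$$
For $m>n$ we have $y_m-y_n\in2V_n$. By completeness, $(y_n)$ converges to some $y\in A\cap\operatorname{cl}(D)$. Finally, $\langle x^*,y\rangle\ge\langle x^*,y_1\rangle-2/(3j)>\gamma$. ■

**Theorem 2.1.** *Let $C_t$, $t\in T$, be closed convex subsets of $X$ with a common point, and let the open half-space $P$ be disjoint from $C_T$.*

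(a) *There is a rich collection $\mathcal R$ such that $P\cap C_S=\emptyset$ whenever $S\in\mathcal R$ and $(I_S)$ holds.*

(b) *There is a countable $N\subseteq T$ such that $P\cap C_{T\setminus\{s\}}=\emptyset$ whenever $s\in T\setminus N$ and $(I_{T\setminus\{s\}})$ holds.*

*Proof.* (a) Let $W$ range over the open convex subsets of $X$, and $E$ over the nonempty finite subsets of $T$. If $W$ misses some $C_E$, fix one such $E$ and call it $E(W)$. If $W$ meets $C_E$, fix a point $x(W,E)\in W\cap C_E$.

Consider pairs $(S,D)$ formed by a nonempty countable subset of $T$ and a countable $\mathbb Q$-linear subspace of $X$. Call such a pair *saturated* if
$$E(W)\subseteq S\quad\text{and}\quad x(W,E)\in D\qquad\text{for all }W\in\mathcal W(D),\ E\subseteq S,$$
whenever these objects are defined. Iterating these operations countably many times shows that each nonempty countable $S$ has a least saturated pair $(S',D_S)$ with $S\subseteq S'$. This pair increases with $S$, and the union of an increasing sequence of saturated pairs is saturated. Therefore $\mathcal R=\{S:S'=S\}$ is rich.

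Let $S\in\mathcal R$ satisfy $(I_S)$, and put $A=C_S$ and $D=D_S$. If $W\in\mathcal W(D)$ meets $A$, then it meets $C_E$ for every finite $E\subseteq T$. Indeed, otherwise $E(W)\subseteq S$, and $W$ would miss $C_{E(W)}\supseteq A$.

Given $(W_k)$ as in Lemma 2.1, let finite sets $E_k$ increase to $S$ and take $x_k=x(W_k,E_k)$. All cluster points of this sequence lie in $\bigcap_{t\in S}\widetilde{C_t}=\widetilde A$, so the lemma applies. If $A$ met $P$, there would be a point $y\in A\cap P\cap\operatorname{cl}(D)$. Each member of $\mathcal W(D)$ containing $y$ meets $A$, hence meets every $C_t$. Since the sets $C_t$ are closed, $y\in C_T\cap P$, a contradiction.

(b) We may assume $T$ uncountable. For an open convex $W$, put
$$N(W)=\{t\in T:W\cap C_{T\setminus\{t\}}\ne\emptyset\}.$$
When $N(W)$ is infinite, fix a countably infinite $N_0(W)\subseteq N(W)$ and points $x(W,t)\in W\cap C_{T\setminus\{t\}}$ for $t\in N_0(W)$. By iteration, choose a countable $\mathbb Q$-linear subspace $D$ containing all these points for $W\in\mathcal W(D)$. Let $N$ be the union of those sets $N(W)$, $W\in\mathcal W(D)$, which are finite.

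Let $s\notin N$ satisfy $(I_{T\setminus\{s\}})$, and put $A=C_{T\setminus\{s\}}$. If $W\in\mathcal W(D)$ meets $A$, then $s\in N(W)$, so $N(W)$ is infinite. In particular $W$ meets every $C_t$.

Given $(W_k)$ as in Lemma 2.1, choose distinct $t_k\in N_0(W_k)$ and put $x_k=x(W_k,t_k)$. Each $C_t$ contains all terms of this sequence except at most one. Thus its cluster points lie in $\bigcap_{t\in T}\widetilde{C_t}\subseteq\widetilde A$. The proof now ends as in (a). ■

### 2.2. The biconjugate formula and the closedness-type condition

**Theorem 2.2.** *Let $(f_t)_{t\in T}$ be a family on a Fréchet space for which $(F_T)$ fails. Then $(F_S)$ fails for all $S$ in some rich collection, and $(F_{T\setminus\{t\}})$ fails for all but countably many $t\in T$.*

*In particular, if $(F_S)$ holds for every nonempty countable $S\subseteq T$, it holds for every nonempty $S\subseteq T$.*

*Proof.* Put $C_t=\operatorname{epi}(f_t)$ and take $z\in\bigcap_{t\in T}\widetilde{C_t}$ outside $\widetilde{C_T}$. Choose $u^*\in(X\times\mathbb R)^*$ with $\langle z,u^*\rangle>\gamma:=\sigma_{C_T}(u^*)$, and let $P=\{u:\langle u^*,u\rangle>\gamma\}$. Then $P$ misses $C_T$. Whenever $(I_S)$ holds, we have $z\in\widetilde{C_S}$, so $P$ meets $C_S$. Both assertions follow from Theorem 2.1. For the last statement, apply the first one to each subfamily. ■

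**Theorem 2.3.** *Let $(f_t)_{t\in T}$ be a family on a Fréchet space. Suppose that $(RC_S)$ holds for all $S$ in a rich collection, or that $(RC_{T\setminus\{t\}})$ holds for uncountably many $t$. Then $(RC_T)$ holds.*

*Proof.* One always has $\operatorname{epi}(f_S^*)=\operatorname{cl}_{w^*}\operatorname{co}\big(\bigcup_{t\in S}\operatorname{epi}(f_t^*)\big)$, see [2, (11)]. Under $(RC_S)$ the closure can be omitted, and conjugation gives $(F_S)$.

Let $(x^*,\gamma)\in\operatorname{epi}(f_T^*)$. The half-space $P=\{(x,r):\langle x^*,x\rangle-r>\gamma\}$ misses $\operatorname{epi}(f_T)$. Under either hypothesis, Theorem 2.1 provides an $S$ satisfying $(RC_S)$ such that $P$ misses $\operatorname{epi}(f_S)$. Hence
$$(x^*,\gamma)\in\operatorname{epi}(f_S^*)\subseteq\operatorname{co}\Big(\bigcup_{t\in T}\operatorname{epi}(f_t^*)\Big).$$
The last set therefore equals $\operatorname{epi}(f_T^*)$, which is weak\* closed. ■

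The countable subfamilies may also be tested with a weaker topology.

**Theorem 2.4.** *Let $(f_t)_{t\in T}$ be a family on a Fréchet space, and let $\mathcal M$ contain all countable bounded sets. If $(F_S)$ holds on the dual of $(X^*,\tau_{\mathcal M})$ for all $S$ in a rich collection, then $(F_T)$ holds on the whole strong bidual.*

*Proof.* Otherwise, by Theorem 2.2, $(F_S)$ fails on $X^{**}$ for some $S$ in the given collection. Lemma 1.3 yields a cluster point $(z,r)$ of a bounded sequence in $X\times\mathbb R$ with $\sup_{t\in S}f_t^{**}(z)\le r<f_S^{**}(z)$. Since $z$ is $\tau_{\mathcal M}$-continuous, this is a contradiction. ■

## 3. Reduction to Subsequences under an Interiority-Type Condition

Let $X$ be a Banach space and $(f_t)_{t\in T}$ a family on it. Put $C_t=\operatorname{epi}(f_t)$, and let $d$ denote the distance for the maximum norm of $X\times\mathbb R$. Consider the convex lower semicontinuous perturbation function
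$$\Phi:X\times\ell_\infty(T,X)\to\overline{\mathbb R},\qquad\Phi(x,y)=\sup_{t\in T}f_t(x+y_t),$$
and the condition

$$(IC_T)\qquad 0\in\operatorname{core}\{y\in\ell_\infty(T,X):\Phi(x,y)<+\infty\text{ for some }x\in X\},$$

where core denotes the algebraic interior. It holds whenever $f_T$ is finite and continuous at some point. For two functions it means $0\in\operatorname{core}(\operatorname{dom}(f_1)-\operatorname{dom}(f_2))$. We need the following standard consequence.

**Lemma 3.1.** *Under $(IC_T)$ there is $c>0$ such that, for all nonempty $S\subseteq T$ and all $u\in X\times\mathbb R$,*
$$d(u,C_S)\le c\,(1+\|u\|)\sup_{t\in S}d(u,C_t).$$

*Proof.* The Robinson–Ursescu theorem (see [17, Section 1.3]) states that a multifunction between Banach spaces with closed convex graph is open at each point of its graph lying over the core of its range. Apply it to $(x,r)\mapsto\{y:\Phi(x,y)\le r\}$. We obtain $\rho,R>0$ such that for every $y$ with $\|y\|\le\rho$ there is $u'=(x',r')$ with $\|u'\|\le R$ and $\Phi(x',y)\le r'$.

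Let $u=(x,r)$ and $\eta>\sup_{t\in S}d(u,C_t)$. For $t\in S$ choose $w_t$ with $\|w_t\|\le\eta$ and $f_t(x+w_t)\le r+\eta$. Put $y_t=-(\rho/\eta)w_t$ on $S$ and $y_t=0$ elsewhere, and take the corresponding $u'$. For $\lambda=\eta/(\rho+\eta)$ we have $(1-\lambda)w_t+\lambda y_t=0$ on $S$. By convexity, $(1-\lambda)(x,r+\eta)+\lambda u'\in C_S$. Thus $d(u,C_S)\le\eta+(\eta/\rho)(R+\|u\|)$, and the assertion follows. ■

Call a sequence $(t_n)$ in $T$ *triangular* if there are a bounded sequence $(u_m)$ in $X\times\mathbb R$ and an $\varepsilon>0$ such that, for every $n$,

$$(1)\qquad \lim_{m\to\infty}d(u_m,C_{t_n})=0\quad\text{and}\quad d\big(\operatorname{co}\{u_1,\dots,u_n\},C_{t_n}\big)\ge\varepsilon.$$

This is modeled on the criteria of Pták and James [15, 10]. No index can occur infinitely often in a triangular sequence, so its range is infinite.

**Lemma 3.2.** *Let $S\subseteq T$ be nonempty.*

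(a) *Suppose that (1) holds, that $t_n\in S$ for infinitely many $n$, and that $d(u_m,C_t)\to0$ for each $t\in S$. Then $(F_S)$ fails.*

(b) *Suppose that $(IC_T)$ holds, $S$ is countable and $(F_S)$ fails. Then $S$ contains a triangular sequence whose points $u_m$ satisfy $d(u_m,C_t)\to0$ for each $t\in S$. In particular, $S$ is infinite.*

*Proof.* (a) A cluster point of $(u_m)$ belongs to $\widetilde{C_t}$ for every $t\in S$. It does not belong to $\widetilde{C_S}$, by Lemma 1.2, because $d(\operatorname{co}\{u_m:m\in\mathbb N\},C_S)\ge\varepsilon$.

(b) Take $(u_m)$ from Lemma 1.3. Its convex hull $B$ is bounded and has positive distance from $C_S$. By Lemma 3.1, there is $\varepsilon>0$ such that each $u\in B$ satisfies $d(u,C_t)>2\varepsilon$ for some $t\in S$. Put $M=\sup_m d(u_m,C_S)$. Let $\mathcal F$ consist of the nonempty finite sets $F\subseteq\mathbb N$ such that
$$d(\operatorname{co}\{u_m:m\in F\},C_t)\ge\varepsilon\quad\text{for some }t\in S.$$

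Let $\lambda$ be a finitely supported probability and $u=\sum_m\lambda_mu_m$. Choose $t\in S$ with $d(u,C_t)>2\varepsilon$, and a continuous affine function $\ell\le d(\cdot,C_t)$ with $\ell(u)>2\varepsilon$. Put $F=\{m:\lambda_m>0,\ \ell(u_m)\ge\varepsilon\}$. Then $F\in\mathcal F$. Since $\ell(u_m)\le M$ for all $m$,
$$2\varepsilon<\ell(u)\le\varepsilon+M\lambda(F).$$
Lemma 1.4 now applies with $c=\varepsilon/M$. It gives $m_1<m_2<\cdots$ and $t_n\in S$ with $d(\operatorname{co}\{u_{m_1},\dots,u_{m_n}\},C_{t_n})\ge\varepsilon$. The sequences $(t_n)$ and $(u_{m_n})$ are as required. ■

**Theorem 3.1.** *For a family on a Banach space satisfying $(IC_T)$, the following are equivalent.*

(i) *$(F_S)$ holds for every nonempty $S\subseteq T$.*

(ii) *Every infinite subset of $T$ has an infinite subset $S$ satisfying $(F_S)$.*

(iii) *There is no triangular sequence in $T$.*

*Proof.* Clearly (i) implies (ii). By Lemma 3.2(a), the formula fails on every infinite subset of the range of a triangular sequence, so (ii) implies (iii). If (i) fails, Theorem 2.2 gives a countable $S$ violating $(F_S)$, and Lemma 3.2(b) gives a triangular sequence. ■

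**Remark 3.1.** Theorem 3.1 contains the sequential form of Eberlein's theorem together with Krein's theorem. Let $T$ be a relatively weakly sequentially compact subset of a Banach space $Y$, regarded as a bounded family of linear functions on $X=Y^*$. Then $(IC_T)$ holds. The formula $(F_S)$ says that the norm closed convex hull of $S$ is weak\* closed in $Y^{**}$, that is, weakly compact. For the range of a weakly convergent sequence this is elementary, so (ii) holds. By (i), the closed convex hull of $T$ is weakly compact.

**Remark 3.2.** Condition $(IC_T)$ together with (iii) is a regularity condition for $(F_T)$ which involves no dual space and allows any index set. It can hold when $(RC_T)$ fails. An example is a linearly independent norm null sequence in $X^*$, whose convex hull does not contain its limit $0$.

## 4. The Limits of the Reductions

### 4.1. Minimal counterexamples in nonreflexive Banach spaces

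By [15, 10], every nonreflexive Banach space $X$ has bounded sequences $(e_m)\subseteq X$ and $(e_n^*)\subseteq X^*$ with

$$(2)\qquad\langle e_n^*,e_m\rangle=1\ \text{ for }n\le m,\qquad\langle e_n^*,e_m\rangle=0\ \text{ for }n>m.$$

For two sets, the next construction is a form of the classical non-separation examples of Klee and James [12, 11]. The point here is to make each of infinitely many sets indispensable.

**Theorem 4.1.** *Let $X$ be a nonreflexive Banach space. A minimal counterexample on $X$ with index set $T$ exists if and only if $2\le|T|\le\aleph_0$. It can be chosen to consist of indicator functions of bounded closed convex sets containing $0$.*

*Proof.* The formula is trivial for one function, and Theorem 2.2 excludes uncountable $T$. Conversely, let $T\subseteq\mathbb N$ have at least two elements. The functionals $d_n^*=e_n^*-e_{n+1}^*$ are bounded and biorthogonal to $(e_m)$. Define
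$$L=\operatorname{cl}\operatorname{co}\{e_{2m}:m\in\mathbb N\},\qquad b_t=2^{-t}(e_{4t+1}-e_{4t+3}),$$
$$h=\sum_{m=1}^\infty2^{-m}d_{2m}^*-\sum_{t\in T}2^{-t}d_{4t+1}^*.$$
Then $h(e_{2m})=2^{-m}$ and $h(b_t)=-4^{-t}$.

The functional $h$ is strictly positive on $L$. Indeed, for $x\in L$ the numbers $d_n^*(x)$ are nonnegative and vanish for odd $n$. They do not all vanish, because $\sum_{n<k}d_n^*(x)=1-e_k^*(x)\to1$.

For nonempty $S\subseteq T$ consider the norm compact convex set
$$K_S=\Big\{\sum_{t\in T\setminus S}v_tb_t:0\le v_t\le1\Big\},$$
with $K_T=\{0\}$. The set $L+K_S$ is closed, and its weak\* closure is $\widetilde L+K_S$. Since $d_{4t+1}^*$ vanishes on $\widetilde L$, the functional $2^td_{4t+1}^*$ recovers the coefficient $v_t$ of a point of $\widetilde L+K_S$. Consequently

$$(3)\qquad\bigcap_{t\in S}(L+K_{\{t\}})=L+K_S,\qquad\bigcap_{t\in S}(\widetilde L+K_{\{t\}})=\widetilde L+K_S.$$

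Put $D_t=(L+K_{\{t\}})\cap\{h\le0\}$. By (3), $D_S:=\bigcap_{t\in S}D_t=(L+K_S)\cap\{h\le0\}$.

Suppose $S\ne T$. Then $h$ is negative at $p=e_{2m}+b_s\in L+K_S$ for $s\in T\setminus S$ and large $m$. It follows that

$$(4)\qquad\widetilde{D_S}=(\widetilde L+K_S)\cap\{h\le0\}.$$

The inclusion from left to right is clear. A point of the right-hand side with $h<0$ lies in $\widetilde{D_S}$, because $\{h<0\}$ is weak\* open. Any other point of the right-hand side is a limit of such points along the segment joining it to $p$.

Since $|T|\ge2$, equality (4) applies to singletons. Together with (3), it gives
$$\bigcap_{t\in S}\widetilde{D_t}=(\widetilde L+K_S)\cap\{h\le0\}\qquad\text{for all nonempty }S\subseteq T.$$
For $S\ne T$ this set is $\widetilde{D_S}$. For $S=T$ it contains every cluster point of $(e_{2m})$, whereas $D_T=L\cap\{h\le0\}=\emptyset$.

Finally, let $C_t=[0,1]D_t$. These sets are bounded, closed and convex, they contain $0$, and $\widetilde{C_t}=[0,1]\widetilde{D_t}$. All the sets $\widetilde{D_t}$ lie in the hyperplane $\{e_1^*=1\}$. Hence
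$$C_S=\{0\}\cup[0,1]D_S,\qquad\bigcap_{t\in S}\widetilde{C_t}=[0,1]\bigcap_{t\in S}\widetilde{D_t}.$$
Thus $(I_S)$ holds for $S\ne T$ and fails for $S=T$. ■

We can now say exactly which subfamilies have to be inspected. A collection of nonempty subsets of $T$ is *hereditary* if it contains all nonempty subsets of its members.

**Theorem 4.2.** *Let $X$ be a nonreflexive Banach space, $T$ an infinite set and $\mathcal S$ a hereditary collection of subsets of $T$. Consider the implication*

$$(5)\qquad (F_S)\text{ for all }S\in\mathcal S\quad\Longrightarrow\quad(F_T).$$

(a) *It holds for all families $(f_t)_{t\in T}$ on $X$ if and only if $\mathcal S$ contains every nonempty countable subset of $T$.*

(b) *It holds for all such families satisfying $(IC_T)$ if and only if every infinite subset of $T$ contains an infinite member of $\mathcal S$.*

*Proof.* Sufficiency follows from Theorems 2.2 and 3.1.

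(a) Suppose that a nonempty countable set $A$ is missing from $\mathcal S$. By heredity we may enlarge it to a countably infinite set, and no member of $\mathcal S$ contains it. Index the indicator functions of Theorem 4.1 by $A$, and put $f_t=0$ for $t\notin A$. Then $(F_S)$ fails exactly when $S\supseteq A$, so (5) is false.

(b) Suppose that a set of distinct indices $\{t_n:n\in\mathbb N\}$ contains no infinite member of $\mathcal S$. By heredity it meets each member in a finite set. Using (2), put $f_{t_n}=e_1^*-e_{n+1}^*$, and put $f_t=0$ for the other indices. The function $f_T$ is Lipschitz, so $(IC_T)$ holds.

Each $S\in\mathcal S$ involves only finitely many different functions, so $(F_S)$ holds by Lemma 3.2(b). On the other hand, $f_{t_n}$ equals $1$ on $\operatorname{co}\{e_1,\dots,e_n\}$ and vanishes at $e_m$ for $m>n$. Since the norms of the $f_{t_n}$ are bounded, the points $u_m=(e_m,0)$ satisfy (1). Lemma 3.2(a) shows that $(F_T)$ fails. ■

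### 4.2. The collections of subfamilies on which the formula can fail

The *failure collection* of a family consists of all nonempty $S\subseteq T$ violating $(F_S)$. For $A\subseteq B\subseteq T$, write $[A,B]=\{S:A\subseteq S\subseteq B\}$.

A Banach space has *property* (C) if every collection of closed convex sets with empty intersection has a countable subcollection with empty intersection [6, 14]. Separable spaces and the spaces $c_0(\Gamma)$ have this property, being weakly Lindelöf, while $\ell_\infty$ does not.

**Theorem 4.3.** *For a collection $\mathcal N$ of nonempty subsets of a nonempty set $T$, the following are equivalent.*

(i) *$\mathcal N$ is the failure collection of a family on a Banach space with property* (C).

(ii) *$\mathcal N$ is the failure collection of a family on some $c_0(\Gamma)$.*

(iii) *$\mathcal N$ is a union of intervals $[A,B]$ with $2\le|A|\le\aleph_0$.*

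*In particular, for countable $T$, every such collection without singletons is a failure collection.*

*Proof.* Clearly (ii) implies (i). Assume (i) and let $B\in\mathcal N$. Choose $z$ and $r$ with $\sup_{t\in B}f_t^{**}(z)<r<f_B^{**}(z)$, and put $L_S=\{x:f_S(x)\le r\}$. By Lemma 1.1, $z\notin\widetilde{L_B}$. Hence there are $x^*$ and $\gamma<\langle z,x^*\rangle$ such that $H=\{x:\langle x^*,x\rangle\ge\gamma\}$ misses $L_B$.

Property (C) gives a nonempty countable $A\subseteq B$ such that $H$ misses $L_A$. For $S\in[A,B]$ we get $z\notin\widetilde{L_S}$, and so $f_S^{**}(z)\ge r>\sup_{t\in S}f_t^{**}(z)$. Thus $[A,B]\subseteq\mathcal N$, which also forces $|A|\ge2$. This proves (iii).

Assume (iii), say $\mathcal N=\bigcup_{i\in I}[A_i,B_i]$. If $I$ is empty, take all the functions equal to $0$. Otherwise define sets $C_t^i\subseteq c_0$ as follows:

- for $t\in A_i$, take the sets of Theorem 4.1 with index set $A_i$;
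- for $t\in B_i\setminus A_i$, take $c_0$;
- for $t\notin B_i$, take $\{0\}$.

For fixed $i$, these sets violate $(I_S)$ exactly when $S\in[A_i,B_i]$.

Given closed convex sets $G^i\subseteq c_0$ containing $0$, let $G=\{x\in c_0(I\times\mathbb N):x(i,\cdot)\in G^i\ \forall i\}$. Then
$$\widetilde G=\{z\in\ell_\infty(I\times\mathbb N):z(i,\cdot)\in\widetilde{G^i}\ \forall i\}.$$
One inclusion follows from the weak\* continuity of the projections. For the other, the truncations of $z$ to finitely many indices $i$ belong to $\widetilde G$ and converge weak\* to $z$.

Form $C_t$ in this way from the sets $C_t^i$. Applying the displayed identity to $C_t$ and to $C_S$, we see that $(I_S)$ holds exactly when it holds in every coordinate $i$. The functions $\delta_{C_t}$ prove (ii). ■

The next statement shows that "rich" cannot be weakened to "cofinal" in the tests of Section 2.2, and identifies the Banach spaces in which the cofinal test for $(F_T)$ works.

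**Theorem 4.4.** *A Banach space $X$ has property* (C) *if and only if, for every family on $X$, the validity of $(F_S)$ on a cofinal collection implies $(F_T)$. If $X$ lacks property* (C)*, then $(F_T)$ can fail even though $(RC_S)$ holds on a cofinal collection.*

*Proof.* If $X$ has property (C) and $(F_T)$ fails, Theorem 4.3 gives a failing interval $[A,T]$ with $A$ countable. This interval meets every cofinal collection.

Suppose that $X$ lacks property (C). Then there is a collection $T$ of nonempty closed convex sets which is closed under countable intersections and has empty intersection. Some closed ball centered at $0$ meets all its members. Otherwise we could choose for each $n$ a member missing the ball of radius $n$, and these members would have empty intersection. Intersecting with this ball, we may assume all members bounded.

Put $C_D=[0,1]D$ for $D\in T$. If some $y\ne0$ belonged to every $C_D$, the compact sets $\{s\ge1:sy\in D\}$ would have the finite intersection property. This would give a point common to all $D$. Hence $C_T=\{0\}$.

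By weak\* compactness there is $z\in\bigcap_{D\in T}\widetilde D$. We have $z\ne0$, since $\widetilde D\cap X=D$. Thus $(F_T)$ fails for the functions $\delta_{C_D}$.

The countable sets $S\subseteq T$ having a smallest member $D_0$ form a cofinal collection. For such an $S$, the convex hull in $(RC_S)$ equals $\operatorname{epi}(\sigma_{C_{D_0}})$, which is weak\* closed. ■

For countable families satisfying $(IC_T)$, Lemma 3.2 turns out to be the only restriction.

**Theorem 4.5.** *Let $T$ be nonempty and countable. A collection $\mathcal N$ of subsets of $T$ is the failure collection of a family satisfying $(IC_T)$ on some Banach space if and only if each $B\in\mathcal N$ has an infinite subset $N_B$ such that*
$$S\subseteq B\ \text{ and }\ S\cap N_B\text{ infinite}\quad\Longrightarrow\quad S\in\mathcal N.$$
*The family can then be chosen to consist of seminorms dominated by the norm.*

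*Proof.* For necessity, let $N_B$ be the range of the triangular sequence which Lemma 3.2(b) gives for $B$, and apply Lemma 3.2(a).

For sufficiency we may assume $\mathcal N\ne\emptyset$. Let $\Omega$ be the topological sum of the one-point compactifications $N_B\cup\{\infty_B\}$, $B\in\mathcal N$. For $X=C_0(\Omega)$ we have $X^*=\ell_1(\Omega)$ and $X^{**}=\ell_\infty(\Omega)$.

For a closed $F\subseteq\Omega$, let $p_F(x)=\sup_F|x|$, with $p_\emptyset=0$. Its conjugate is the indicator function of the unit ball of $\ell_1(F)$, so $p_F^{**}(z)=\sup_F|z|$.

Define the closed set $\Omega_t$ by prescribing its trace on the summand indexed by $B$. This trace is $\{t\}$ if $t\in N_B$, empty if $t\in B\setminus N_B$, and $\{\infty_B\}$ if $t\notin B$. Put $f_t=p_{\Omega_t}$.

Then $f_S=p_F$ with $F=\operatorname{cl}\big(\bigcup_{t\in S}\Omega_t\big)$. Therefore $(F_S)$ fails exactly when $\bigcup_{t\in S}\Omega_t$ is not closed. This happens exactly when, for some $B\in\mathcal N$, we have $S\subseteq B$ and $S\cap N_B$ is infinite. By hypothesis, this is equivalent to $S\in\mathcal N$. ■

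### 4.3. Other spaces and other topologies

Theorem 2.2 does not extend to the full framework of [2, Section 4], even with a larger cardinal in place of $\aleph_0$.

**Theorem 4.6.** *Let $T$ be any infinite set. In each of the following settings there is a minimal counterexample indexed by $T$ and consisting of indicator functions of closed linear subspaces:*

(a) *a suitable inner product space, with the strong topology on its dual;*

(b) *a suitable complete locally convex space, with the strong topology on its dual;*

(c) *a suitable Banach space, with a topology $\tau_{\mathcal M}$ strictly between the Mackey topology and the strong topology on its dual.*

*Proof.* (a) In the Hilbert space $H=\mathbb R\oplus\ell_2(T\times\mathbb N)$, let $X$ consist of the vectors $\big(\sum_{t,n}v(t,n),v\big)$ with $v$ finitely supported. Define $C_t\subseteq X$ by $v(t,\cdot)=0$.

For each $s\in T$, the vectors of $X$ obtained by giving the value $1/n$ to the coordinates $(s,1),\dots,(s,n)$ converge to $(1,0)$. Hence $X$ is dense in $H$, we have $X^{**}=H$, and
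$$\widetilde{C_S}=\mathbb R\oplus\ell_2((T\setminus S)\times\mathbb N)\qquad\text{for }\emptyset\ne S\subsetneq T.$$
Thus $(I_S)$ holds for these $S$. However, $C_T=\{0\}$, while $(1,0)$ belongs to every $\widetilde{C_t}$.

(b), (c) Let $V$ be the sum of $T$ copies of $\ell_2$, taken as a locally convex direct sum in (b) and as an $\ell_1$-sum in (c). Put $X=c_0\times V$ and $Z=\ell_\infty\times V$.

In (b), $V$ is complete and reflexive, since locally convex direct sums preserve both properties (see [13]). Hence $X$ is complete and $Z=X^{**}$.

In (c), let $\mathcal M$ be the saturated family generated by the sets $B\times K$, where $B\subseteq c_0$ is a ball centered at $0$ and $K\subseteq V$ is absolutely convex and weakly compact. Then $\tau_{\mathcal M}$ lies between the Mackey topology and the strong topology. By the bipolar theorem, its dual is $Z$. Both comparisons are strict, because $c_0$ and $V$ are nonreflexive.

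In both cases the summation map $\Sigma:V\to\ell_2$ is continuous. The operator
$$A:\ell_\infty\to\ell_2,\qquad(Az)_n=2^{-n}(z_n-z_{n+1}),$$
is weak\*-to-weak continuous, and its kernel consists of the constant sequences. Therefore
$$G_S=\{(z,v)\in Z:Az=\Sigma v,\ v_t=0\ \forall t\in S\}$$
is closed in $Z$ for the topology induced by $X^*$. Put $C_t=G_{\{t\}}\cap X$, so that $C_S=G_S\cap X$.

Let $s\in T\setminus S$ and $(z,v)\in G_S$. Let $z^n\in c_0$ be the truncation of $z$ after $n$ terms, and obtain $v^n$ by adding $A(z^n-z)$ to the coordinate $s$ of $v$. Then $(z^n,v^n)\in C_S$. Since $\|A(z^n-z)\|\to0$, these points converge weak\* to $(z,v)$.

Hence the closure of $C_S$ in $Z$ is $G_S$ for every nonempty $S\subsetneq T$. As $G_S=\bigcap_{t\in S}G_{\{t\}}$, the formula holds on $Z$ for these $S$. It fails for $T$, because $C_T=\{0\}$ and $((1,1,\dots),0)\in G_T$. ■

**Remark 4.1.** Theorem 4.3 describes all failure collections on Banach spaces when $T$ is countable, and on spaces with property (C) when $T$ is arbitrary. For uncountable $T$ and spaces without property (C), Theorem 4.4 shows that further collections occur, and Theorem 2.2 restricts them. We do not have a complete description in that case.
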